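# Adjustable Farkas Lemma and Strong Duality at All but Finitely Many Uncertainty Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuong and Jeyakumar proved a Farkas lemma and strong semidefinite duality for affinely adjustable two-stage robust linear programs, assuming that a certain cone is closed. We show that this assumption can be dropped, for the same dual, apart from a sharply bounded number of exceptions. Consider a program with fixed recourse and affinely parameterized data, and let its compact convex uncertainty set run through a strictly nested family, such as concentric balls. Let $k$ be the rank of the uncertain part of the first-stage coefficients. Among the levels at which the program has a finite value, at most $k$ have a duality gap, and strong duality with dual attainment fails at no more than $k+1$. These bounds need no constraint qualification. They also hold for polynomial decision rules of any fixed degree, with a moment dual. For affine rules, both bounds are attained on the dilates of every bounded spectrahedron that is not a polytope. For affine rules on a given bounded spectrahedron, we also determine the recourse matrices for which strong duality holds for all data.

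## 1 Introduction

Farkas' lemma [1] certifies every linear consequence of finitely many linear inequalities by nonnegative multipliers. A robust constraint stands for infinitely many inequalities, and then multipliers need not exist. Duality theorems in robust optimization therefore come with regularity assumptions.

For the affinely adjustable programs of Ben-Tal et al. [2], Chuong and Jeyakumar [3, Theorems 2.1 and 3.1] obtained a Farkas lemma and an exact semidefinite programming (SDP) dual over bounded spectrahedra. They assume that the cone generated by the constraints is closed, and they verify this for polytopes and under the Slater condition. A single equality constraint already violates the Slater condition.

Several lines of work bear on this assumption. General robust duality is characterized by closedness conditions in [4], and is obtained under Slater-type or boundedness conditions in [5]. The extended duals of Ramana [6] and Hu [7] need no assumption, but they replace the ordinary dual by a larger program. For the ordinary dual, the closest result is due to Leclère [8, Proposition 6]. For affine rules, a fixed first-stage decision and uncertain right-hand sides, he proves that there is no gap and that a finite primal value is attained. He obtains dual attainment when the uncertainty set is a polytope or the dual recourse set is bounded.

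In nonlinear programming, Bolte, Hochart and Pauwels [9] showed that a constraint qualification holds at all but finitely many shifts of the right-hand sides of a semialgebraic system. Their bound is exponential. We follow their idea of counting bad parameter values, but we vary the size of the uncertainty set, as in work on the radius of robust feasibility [10]. The constraints themselves, including equalities, stay unchanged.

We assume fixed recourse, data that are affine in the uncertain parameter, and compact convex uncertainty sets. Let $k$ be the rank of the uncertain part of the first-stage coefficients. It is at most the number of first-stage variables that have an uncertain coefficient. Our contributions are as follows.

(i) In every strictly nested family of uncertainty sets, the cone of [3, Theorem 2.1] is closed, and the adjustable Farkas lemma holds, at all but at most $k$ levels (Theorem 2.1). This remains true for multi-stage rules and for polynomial rules of fixed degree.

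(ii) Among the levels with a finite value, the dual attains the primal value at all but at most $k+1$. At all but at most $k$, there is no gap and the primal value is attained (Theorem 3.1). These bounds do not grow with the number of constraints or of adjustable variables. The dual is the SDP of [3] for affine rules on spectrahedra, and it is also an SDP for quadratic rules on ellipsoids.

(iii) For affine rules, all three bounds are attained on the dilates of every bounded spectrahedron that is not a polytope (Theorem 4.1). On such a set, strong duality holds for all programs with $k=0$ and a given recourse matrix exactly when the recourse cone is simplicial (Theorem 4.2).

The gap statement in (ii) for $k=0$ and affine rules is essentially that of [8], and we do not claim it as new. The cone in (iii) also appears in [8, Theorem 2], where it governs the different question of when affine rules are optimal.

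The main tool is a mixing argument. We combine a dilated rule that is feasible for a larger uncertainty set with a rule frozen at one scenario. The result satisfies strictly every constraint that is not an implicit equality.

Section 2 proves the Farkas lemma and Section 3 the duality theorem. Section 4 shows that the bounds are sharp and gives the classification. Section 5 treats a lot-sizing model, and Section 6 concludes.

## 2 Adjustable Farkas' Lemma without a Closed Cone Condition

We write $\operatorname{ri}$, $\operatorname{aff}$ and $\operatorname{coneco}$ for relative interior, affine hull and convex conical hull. An *uncertainty set* is a nonempty compact convex subset of $\mathbb R^s$. A family $(U_\tau)_{\tau>0}$ of uncertainty sets is *strictly nested* if $U_\tau\subset\operatorname{ri}U_{\tau'}$ whenever $\tau<\tau'$. We call $\tau$ the *level*. The main example is the family of *dilates*
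$$U_\tau=\bar u+\tau(U-\bar u),\qquad \bar u\in\operatorname{ri}U .$$
These are spectrahedra whenever $U$ is a spectrahedron, that is,
$$U=\Big\{u\in\mathbb R^s: A_0+\sum_{r=1}^s u_rA_r\succeq0\Big\}.\tag{1}$$

A finite-dimensional linear space $\mathcal Y$ of polynomial maps $y:\mathbb R^s\to\mathbb R^m$ is an *admissible class of rules* if it contains $u\mapsto y(\bar u+\kappa(u-\bar u))$ for all $y\in\mathcal Y$, $\bar u\in\mathbb R^s$ and $\kappa\ge0$. Static rules, affine rules, the quadratic and separable quadratic rules of [11], and polynomial rules of bounded degree form admissible classes. So do their multi-stage versions, in which each component of $y$ depends only on prescribed coordinates of $u$.

The rule $\rho y+(1-\rho)Wu$ of [3] is affine for $0<\rho<1$ and static for $\rho=1$. The case $\rho=0$ is covered by counting $W$ among the first-stage variables, which may increase $k$.

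Fix an admissible class $\mathcal Y$, vectors $\theta_j\in\mathbb R^m$ and affine maps $a_j(u)=a_j^0+\sum_{r=1}^su_ra_j^r\in\mathbb R^n$. For $z=(x,y)\in Z:=\mathbb R^n\times\mathcal Y$, consider the homogeneous system
$$g_j(z,u):=a_j(u)^\top x+\theta_j^\top y(u)\le0,\qquad j=1,\dots,q,\quad u\in U.\tag{RS}$$
Let $F(U)$ be its solution cone, and let
$$C(U):=\operatorname{coneco}\{g_j(\cdot,u):1\le j\le q,\ u\in U\}\subset Z^*.$$
For affine rules, $C(U)$ is the cone of [3, Theorem 2.1], up to scaling of coordinates. Define
$$Px:=\big((a_j^r)^\top x\big)_{1\le j\le q,\ 1\le r\le s},\qquad k:=\operatorname{rank}P,\qquad X(U):=\{Px:(x,y)\in F(U)\}.$$
We call $k$ the *rank* of the system. The set $U$ is *stable* for (RS) if there is an uncertainty set $U'$ with
$$U\subset\operatorname{ri}U'\quad\text{and}\quad\dim X(U')=\dim X(U).$$
In particular, $U$ is stable whenever $X(U)=\{0\}$.

A *multiplier* is a tuple $\mu=(\mu_1,\dots,\mu_q)$ of finitely supported nonnegative measures on $U$. Its total mass is denoted by $|\mu|$.

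**Theorem 2.1 (Adjustable Farkas' lemma at all but $k$ levels)** *In every strictly nested family, at most $k$ sets are not stable for (RS). If $U$ is stable, then $C(U)$ is closed, and for every $\ell\in Z^*$ the following statements are equivalent:*

(a) *$\ell(z)\ge0$ for all $z\in F(U)$.*

(b) *There is a multiplier $\mu$ such that $\ell(z)+\sum_j\int g_j(z,u)\,d\mu_j(u)=0$ for all $z\in Z$.*

The proof rests on the next lemma. Its conclusion is a relative Slater condition of the kind familiar from facial reduction [12]. What matters here is that it can be deduced from the dimension of $X(U)$ alone.

**Lemma 2.1** *Let $U$ be stable. Then there are $J\subset\{1,\dots,q\}$ and $\hat z\in Z$ such that, with*
$$L:=\{z\in Z:g_j(z,\cdot)=0\text{ on }U\text{ for all }j\notin J\},$$
*the following hold:*

(A) *$\hat z\in L$, and $g_j(\hat z,u)<0$ for all $j\in J$ and $u\in U$.*

(B) *If $g_j(z,\cdot)\le0$ on $U$ for all $j\notin J$, then $z\in L$.*

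**Proof** Let $J$ consist of the indices $j$ for which $g_j(z^j,u^j)<0$ for some $z^j\in F(U)$ and $u^j\in U$. Then $F(U)\subset L$. Let $U'$ be as in the definition of stability.

**(Choosing two solutions)** The convex sets $X(U')\subset X(U)$ have the same dimension, so $\operatorname{ri}X(U')\subset\operatorname{ri}X(U)$. Moreover, $\operatorname{ri}X(U)$ is the image of $\operatorname{ri}F(U)$ [13, Theorem 6.6]. Hence there are
$$z=(x,y)\in\operatorname{ri}F(U),\qquad z'=(x',y')\in F(U'),\qquad Px=Px'.$$

For $j\in J$, the point $z$ is a proper convex combination of $z^j$ and a point of $F(U)$, so $g_j(z,u^j)<0$. Thus $\prod_{j\in J}g_j(z,\cdot)$ is a nonzero polynomial on $\operatorname{aff}U$. Since $U$ has interior points in $\operatorname{aff}U$, there is $\bar u\in U$ with
$$g_j(z,\bar u)<0\qquad\text{for all }j\in J.$$

**(Mixing the solutions)** The set $U$ is a compact subset of $\operatorname{ri}U'$. So there is $\kappa>1$ such that $u^\kappa:=\bar u+\kappa(u-\bar u)$ lies in $U'$ for all $u\in U$. Put $\alpha:=1/\kappa$, so that $u=\alpha u^\kappa+(1-\alpha)\bar u$, and define
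$$\hat x:=\alpha x'+(1-\alpha)x,\qquad \hat y(u):=\alpha y'(u^\kappa)+(1-\alpha)y(\bar u).$$
Admissibility gives $\hat z:=(\hat x,\hat y)\in Z$. Since $Px=Px'$, the number $a_j(u)^\top(x-x')$ does not depend on $u$. As $a_j$ is affine, it follows that
$$a_j(u)^\top\hat x=a_j(u)^\top x'+(1-\alpha)a_j(\bar u)^\top(x-x')=\alpha a_j(u^\kappa)^\top x'+(1-\alpha)a_j(\bar u)^\top x .$$
Therefore, for all $j$ and all $u\in U$,
$$g_j(\hat z,u)=\alpha g_j(z',u^\kappa)+(1-\alpha)g_j(z,\bar u)\le(1-\alpha)g_j(z,\bar u).$$
The right-hand side is nonpositive for every $j$ and negative for $j\in J$. Hence $\hat z\in F(U)\subset L$, and (A) holds.

Now let $w\in Z$ satisfy the inequalities with $j\notin J$. By (A) and compactness, $w+N\hat z\in F(U)\subset L$ for large $N$. Thus $w\in L$, which proves (B). □

**Proof of Theorem 2.1** **(Counting unstable levels)** The function $d(\tau):=\dim X(U_\tau)$ is nonincreasing, with values in $\{0,\dots,k\}$. If $U_\tau$ is not stable, then $d(\tau')<d(\tau)$ for every $\tau'>\tau$. So $d$ maps the unstable levels injectively into $\{1,\dots,k\}$.

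**(Closedness)** Let $U$ be stable, and take $J,\hat z,L$ from Lemma 2.1. By (B), the polar of
$$C_0:=\operatorname{coneco}\{g_j(\cdot,u):j\notin J,\ u\in U\}$$
is $L$. Hence the closure of $C_0$ is the subspace $L^\perp$. A convex set and its closure have the same relative interior, so $C_0=L^\perp$. This settles the case $J=\emptyset$.

Otherwise $C(U)=L^\perp+\mathbb R_+B$, where $B:=\operatorname{conv}\{g_j(\cdot,u):j\in J,\ u\in U\}$ is compact and $\max_{\beta\in B}\beta(\hat z)<0$. Suppose that $\xi_i+t_i\beta_i$ converges, with $\xi_i\in L^\perp$, $t_i\ge0$ and $\beta_i\in B$. Evaluation at $\hat z\in L$ shows that $(t_i)$ is bounded. Along a subsequence, $t_i$ and $\beta_i$ converge, and hence so does $\xi_i$. The limit therefore lies in $C(U)$.

**(Equivalence)** The polar of $C(U)$ is $F(U)$. By the bipolar theorem, (a) says that $-\ell$ lies in the closure of $C(U)$, while (b) says that $-\ell\in C(U)$. □

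For affine rules, the variable transformation of [3] turns (b) into linear matrix inequalities.

**Corollary 2.1 (Semidefinite certificate)** *Let $U$ be a stable bounded spectrahedron (1), and let $\mathcal Y$ consist of the affine rules $y(u)=y^0+\sum_{r=1}^su_ry^r$. Then $c^\top x+\sum_{r=0}^s\sigma_r^\top y^r\ge0$ on $F(U)$ if and only if there are numbers $\lambda_j^r$ with*
$$c+\sum_{j=1}^q\sum_{r=0}^s\lambda_j^ra_j^r=0,\qquad \sigma_r+\sum_{j=1}^q\lambda_j^r\theta_j=0\quad(r=0,\dots,s),$$
$$\lambda_j^0\ge0,\qquad\sum_{r=0}^s\lambda_j^rA_r\succeq0\quad(j=1,\dots,q).\tag{2}$$

**Proof** Condition (b) involves $\mu_j$ only through $\lambda_j^0=\mu_j(U)$ and $\lambda_j^r=\int u_r\,d\mu_j$, and these numbers satisfy (2). Conversely, assume (2). If $\lambda_j^0>0$, place the mass $\lambda_j^0$ at $(\lambda_j^1,\dots,\lambda_j^s)/\lambda_j^0\in U$. If $\lambda_j^0=0$, then $(\lambda_j^1,\dots,\lambda_j^s)$ is a recession direction of $U$, hence zero, and we take $\mu_j=0$. □

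**Remark 2.1** Fixed recourse cannot be dropped. On $[-\tau,\tau]$, the constraint $u(y^0+y^1u)\ge0$ forces $y^0=0$. A multiplier for the consequence $y^0\ge0$ would satisfy $\int u\,d\mu=1$ and $\int u^2\,d\mu=0$. So Farkas' lemma fails at every level.

## 3 Exact Duals for Two-Stage Robust Linear Programs

Let $c\in\mathbb R^n$ and $b_j(u)=b_j^0+\sum_{r=1}^su_rb_j^r$. We study the program
$$\inf_{z=(x,y)\in Z}\{c^\top x:\ g_j(z,u)\le b_j(u),\ j=1,\dots,q,\ u\in U\}\tag{RP}$$
and its dual over multipliers,
$$\sup_\mu\Big\{\operatorname{val}(\mu):=-\sum_j\int b_j\,d\mu_j\ :\ c^\top x+\sum_j\int g_j(z,u)\,d\mu_j(u)=0\ \text{ for all }z\in Z\Big\}.\tag{DP}$$
We say that *strong duality* holds if some feasible $\mu$ has $\operatorname{val}(\mu)=\inf(\mathrm{RP})$.

Call $z$ *$\varepsilon$-feasible* if it violates no constraint of (RP) by more than $\varepsilon\ge0$. For such a point and every feasible $\mu$,
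$$\operatorname{val}(\mu)\le c^\top x+\varepsilon|\mu|.\tag{3}$$
The case $\varepsilon=0$ is weak duality.

We attach two systems of the form (RS) to the program:
$$g_j(z,u)-b_j(u)t\le0\quad(1\le j\le q,\ u\in U),\qquad -t\le0,\tag{H$_b$}$$
$$g_j(z,u)\le0\quad(1\le j\le q,\ u\in U),\qquad c^\top x\le0.\tag{H$_c$}$$
The first has the first-stage variables $(x,t)$, has rank at most $k+1$, and does not involve $c$. The second has rank $k$ and does not involve $b$.

**Theorem 3.1 (Strong duality at all but $k+1$ levels)** *Let (RP) be feasible.*

(i) *If $U$ is stable for (H$_b$), then $\inf(\mathrm{RP})=\sup(\mathrm{DP})$, and the supremum is attained when finite.*

(ii) *If $U$ is stable for (H$_c$), then $\inf(\mathrm{RP})=\sup(\mathrm{DP})$, and the infimum is attained when finite.*

*In every strictly nested family, the hypothesis of (i) fails at no more than $k+1$ levels, which do not depend on $c$. The hypothesis of (ii) fails at no more than $k$ levels, which do not depend on $b$.*

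**Proof** The counts follow from Theorem 2.1.

**(Proof of (i))** By weak duality, we may assume that $\gamma:=\inf(\mathrm{RP})$ is finite. Every solution $(z,t)$ of (H$_b$) satisfies $c^\top x-\gamma t\ge0$. For $t>0$, this holds because $z/t$ is feasible. For $t=0$, it holds because $z$ is a recession direction of the feasible set.

Theorem 2.1 now gives a multiplier $\mu$ and a number $\nu\ge0$ such that
$$c^\top x-\gamma t+\sum_j\int\big(g_j(z,u)-b_j(u)t\big)\,d\mu_j(u)-\nu t=0\qquad\text{for all }(z,t).$$
Thus $\mu$ is feasible and $\operatorname{val}(\mu)=\gamma+\nu\ge\gamma$. Weak duality gives equality.

**(Proof of (ii): approximate solutions)** We have $\sup(\mathrm{DP})<+\infty$ by weak duality. It suffices to find, for each real $\gamma\ge\sup(\mathrm{DP})$, a feasible point with $c^\top x\le\gamma$.

Fix $\varepsilon>0$ and replace each $b_j$ by $b_j+\varepsilon$. A feasible point of (RP) satisfies the new constraints strictly on $U$, and hence on a compact convex neighborhood $U'$ of $U$. The solution cones of (H$_{b+\varepsilon}$) on $U$ and on $U'$ therefore both have nonempty interior, so $U$ is stable for that system.

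By (i), the relaxed program has the same value as its dual. The dual objective is now $\operatorname{val}(\mu)-\varepsilon|\mu|$, so this value is at most $\gamma$. Hence there is an $\varepsilon$-feasible point with $c^\top x\le\gamma+\varepsilon$.

**(Proof of (ii): passing to the limit)** Add the row $g_0(z,u):=c^\top x\le b_0:=\gamma$ to (RP). We have just found points $z^i$ that are $(1/i)$-feasible for the rows $0,\dots,q$. Apply Lemma 2.1 to (H$_c$), obtaining $J\subset\{0,\dots,q\}$, $\hat z$ and $L$. Write $Z=L\oplus M$, and let $w^i$ be the component of $z^i$ in $M$. Then
$$g_j(w^i,u)\le b_j(u)+1/i\qquad(j\notin J,\ u\in U).$$

If $(w^i)$ were unbounded, normalization would give a nonzero $w\in M$ with $g_j(w,\cdot)\le0$ on $U$ for all $j\notin J$. This contradicts (B). So $(w^i)$ has a cluster point $\bar w$, which satisfies the rows $j\notin J$. By (A), the point $\bar w+N\hat z$ satisfies all rows for large $N$. □

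**Corollary 3.1 (Semidefinite duals)** *Theorem 3.1 holds with (DP) replaced by the following semidefinite programs.*

(a) *For affine rules and a bounded spectrahedron (1), the dual of [3]:*
$$\sup\Big\{-\sum_{j,r}\lambda_j^rb_j^r:\ c+\sum_{j,r}\lambda_j^ra_j^r=0,\ \ \sum_j\lambda_j^r\theta_j=0\ (r=0,\dots,s),\ \text{ and (2)}\Big\}.$$

(b) *For quadratic rules and $U=\{u:u^\top Mu\le\tau^2\}$ with $M\succ0$: the program with the same objective and the same first equation, where $\lambda_j^r:=(\Lambda_j)_{0r}$ and the symmetric matrices $\Lambda_j$ of order $s+1$ satisfy*
$$\sum_j(\theta_j)_i\Lambda_j=0\quad(i=1,\dots,m),\qquad\Lambda_j\succeq0,\qquad\langle\operatorname{diag}(\tau^2,-M),\Lambda_j\rangle\ge0 .$$

**Proof** Part (a) follows from the substitution in Corollary 2.1. In (b), the dual involves $\mu_j$ only through $\Lambda_j=\int(1,u)(1,u)^\top d\mu_j$, which satisfies the last two conditions.

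Conversely, Sturm and Zhang [14] showed that a matrix $\Lambda\succeq0$ with $\langle G,\Lambda\rangle\ge0$ is a finite sum of matrices $ww^\top$ with $w^\top Gw\ge0$. For $G=\operatorname{diag}(\tau^2,-M)$, each such $w$ is a multiple of $(1,u)$ for some $u\in U$. So $\Lambda_j$ comes from a measure. □

For general polynomial rules, (DP) is a moment problem, and we do not claim that it is an SDP.

**Corollary 3.2 (Bounded or absent first-stage uncertainty)** *Let (RP) have a finite value on an uncertainty set $U$.*

(a) *If $Px$ is bounded on the feasible set, in particular if $k=0$, then $\min(\mathrm{RP})=\sup(\mathrm{DP})$.*

(b) *If $k=0$ and (RP) is also feasible on an uncertainty set $U'$ with $U\subset\operatorname{ri}U'$, then strong duality holds. Thus, in a strictly nested family, only the largest feasible level can be exceptional.*

**Proof** (a) Solutions of (H$_c$) are recession directions of the feasible set, so $X(U)=\{0\}$ for that system. Apply Theorem 3.1(ii).

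(b) For (H$_b$), both $X(U)$ and $X(U')$ equal $\{-t(b_j^r)_{j,\,r\ge1}:t\ge0\}$. Apply Theorem 3.1(i). □

## 4 Sharpness and a Classification of Strong Duality

In this section all rules are affine, and affine functions that agree on $U$ are identified.

**Theorem 4.1 (Sharpness)** *Let $U$ be a bounded spectrahedron that is not a polytope, and let $(U_\tau)$ be its dilates about $\bar u\in\operatorname{ri}U$. Let $k\ge0$ and $0<\tau_1<\dots<\tau_{k+1}$.*

(a) *There is a program (RP) of rank $k$, with finite value for all $\tau\le\tau_{k+1}$, that has a duality gap at $\tau_1,\dots,\tau_k$ and for which strong duality also fails at $\tau_{k+1}$.*

(b) *There is a system (RS) of rank $k$ for which the equivalence in Theorem 2.1 fails at $\tau_1,\dots,\tau_k$.*

The examples are built from two affine functions.

**Lemma 4.1** *Let $U$ be a bounded spectrahedron that is not a polytope. There are a point $u^\circ\in U$ and affine functions $\varphi,\psi\ge0$ on $U$ with the following properties.*

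(a) *$\varphi(u^\circ)=0$, $\psi^\circ:=\psi(u^\circ)>0$ and $\max_U\psi=1$.*

(b) *Every affine $h$ with $0\le h\le\psi$ on $U$ is a multiple of $\psi$.*

(c) *The function $\omega(\delta):=\max_{u\in U}\{\delta(\psi^\circ-\psi(u))-\varphi(u)\}$ is positive for $\delta\ne0$, and $\omega(\delta)=o(|\delta|)$ as $\delta\to0$.*

**Proof** The set $U$ is the closed convex hull of its exposed points [13, Theorem 18.7], so there are infinitely many of them. They form a semialgebraic set, hence a finite union of smooth manifolds [15, Proposition 2.9.10]. Thus there is a $C^1$ curve $\chi:(-1,1)\to U$ with $\chi'(0)\ne0$ such that $u^\circ:=\chi(0)$ is exposed. Let $\varphi\ge0$ be affine and vanish on $U$ only at $u^\circ$.

The nonnegative affine functions on $U$ form a closed pointed cone that spans all affine functions on $U$. Its extreme rays therefore span that space too. So some generator $\psi$ of an extreme ray has $(\psi\circ\chi)'(0)\ne0$, and we scale it so that $\max_U\psi=1$. Extremality gives (b). Since $\psi\circ\chi\ge0$ has a nonzero derivative at $0$, we have $\psi^\circ>0$.

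The function $\varphi\circ\chi$ has a minimum at $0$, so $\varphi(\chi(t))=o(|t|)$. Taking $u=\chi(t)$ with $t$ small and of suitable sign gives $\omega(\delta)>0$ for $\delta\neq0$. A maximizer $u_\delta$ satisfies $\varphi(u_\delta)\le|\delta|$, so $u_\delta\to u^\circ$ as $\delta\to0$. Hence
$$\omega(\delta)\le|\delta|\,|\psi^\circ-\psi(u_\delta)|=o(|\delta|).\qquad\square$$

On the unit disc one may take $\varphi=1-u_1$ and $\psi=(1+u_2)/2$. Then $\omega(\delta)=\sqrt{1+\delta^2/4}-1$.

**Proof of Theorem 4.1** **(One block)** For first-stage variables $p,x\in\mathbb R$ and a scalar affine rule $y$, consider
$$0\le y(u)\le p\psi(u),\qquad y(u)\le x,\qquad\psi^\circ x\le p\varphi(u)+y(u)\qquad(u\in U).\tag{4}$$
Every solution has $x=0$. Indeed, Lemma 4.1(b) gives $y=\alpha\psi$ with $0\le\alpha\le p$. The constraint $y\le x$ gives $\alpha\le x$, and the last constraint at $u^\circ$ gives $x\le\alpha$. If $x=\alpha>0$, then $p>0$ and the last constraint says that $\omega(x/p)\le0$. This is impossible.

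On the other hand, for $0<\delta\le p$,
$$x=\delta,\quad y=\delta\psi\quad\text{violates (4) by at most }\ p\,\omega(\delta/p).\tag{5}$$

**(Proof of (a))** Take $k+1$ copies of (4), with separate variables $(p_i,x_i,y_i)$. In copy $i$, compose $\varphi$ and $\psi$ with the map $u\mapsto\bar u+(u-\bar u)/\tau_i$, which sends $U_{\tau_i}$ onto $U$. Replace $p_{k+1}$ by the constant $1$, add the constraints $x_i\le1$, and minimize $-\sum_ix_i$.

Only $p_1,\dots,p_k$ have uncertain coefficients, and $\psi$ is not constant, so the rank is $k$. The zero point is feasible for $\tau\le\tau_{k+1}$, and the value then lies in $[-k-1,0]$.

Let $\gamma_i$ be the value at level $\tau_i$. At that level, every feasible point has $x_i=0$. Replacing its $i$th block by (5) lowers the objective by $\delta$. So (3) gives, for every feasible $\mu$,
$$\operatorname{val}(\mu)\le\gamma_i-\delta+p\,\omega(\delta/p)\,|\mu|.$$
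For $i\le k$, take $\delta=1$ and let $p\to\infty$. This yields $\sup(\mathrm{DP})\le\gamma_i-1$. For $i=k+1$, take $p=1$ and $\delta$ small. This yields $\operatorname{val}(\mu)<\gamma_{k+1}$.

**(Proof of (b))** Keep only the first $k$ copies of (4), without the bounds $x_i\le1$. At level $\tau_i$, the functional $-x_i$ vanishes on all solutions. Suppose that it had a multiplier $\mu$. Using (5) with $\delta=1$ in block $i$, and zero in the other blocks, we would get $1\le p\,\omega(1/p)|\mu|$ for all $p\ge1$. This contradicts Lemma 4.1(c). □

We next fix the matrix $\Theta$ with rows $\theta_j^\top$ and ask when no exception can occur. Define the *recourse cone*
$$D:=\{\lambda\in\mathbb R^q_+:\Theta^\top\lambda=0\}.$$
A cone is *simplicial* if it is generated by linearly independent vectors. We count $\{0\}$ as simplicial.

**Theorem 4.2 (Strong duality for all data)** *Fix a bounded spectrahedron $U$ and the matrix $\Theta$. Consider the affinely adjustable programs (RP) with finite value, where $n$, $a_j$, $b_j$ and $c$ are arbitrary.*

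(a) *Strong duality holds for all such programs with $k=0$ if and only if $U$ is a polytope or $D$ is simplicial.*

(b) *Strong duality holds for all such programs if and only if $U$ is a polytope or $D=\{0\}$.*

The substance of the theorem is the necessity in (a). Sufficiency rests on the factorization used in [8, Lemma 9]. Part (b) is in the spirit of Mirkil's characterization of polyhedral cones by closed projections [16].

**Proof** **(Eliminating the rule)** Let $V:=\operatorname{span}D$, and let $\Pi$ be the orthogonal projector onto $V$. The dual cone of $D$ is $D^*=\mathbb R^q_+ +\Theta\mathbb R^m$. It contains $V^\perp$, and $Q:=\Pi D^*=D^*\cap V$ is the dual cone of $D$ within $V$. Thus $Q$ is a pointed polyhedral cone spanning $V$, and it is simplicial exactly when $D$ is.

Call an affine map $f:U\to\mathbb R^q$ *solvable* if $\Theta y\le f$ on $U$ for some affine $y$. We claim that
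$$f\text{ is solvable}\iff\Pi f=\sum_\nu h_\nu w_\nu\ \text{ for finitely many }w_\nu\in Q\text{ and affine }h_\nu\ge0\text{ on }U.\tag{6}$$
If $\Theta y\le f$, then $\Pi\Theta=0$ gives $\Pi f=\sum_j(f-\Theta y)_j\,\Pi e_j$, where the $e_j$ are the unit vectors. This has the required form.

Conversely, the nonnegative affine functions span all affine functions on $U$. So $f-\Pi f$ is a sum of terms $hw$ with $h\ge0$ affine and $w\in V^\perp$. Hence $f=\sum_\nu h_\nu w_\nu$ with $h_\nu\ge0$ and $w_\nu\in D^*$. Choose $y_\nu\in\mathbb R^m$ with $\Theta y_\nu\le w_\nu$, and put $y:=\sum_\nu h_\nu y_\nu$. This proves (6).

**(Sufficiency)** If $U$ is a polytope, it is enough to impose the constraints at its vertices, and linear programming duality applies. If $D=\{0\}$, every $f$ is solvable. A finite value then forces $c=0$, and $\mu=0$ is optimal.

Now let $k=0$, and let $D$ be generated by a basis $\lambda^1,\dots,\lambda^d$ of $V$. The dual basis generates $Q$. By (6), $f$ is solvable exactly when $(\lambda^i)^\top f\ge0$ on $U$ for every $i$.

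Let $A$ have the rows $(a_j^0)^\top$, and let $u^i$ minimize $(\lambda^i)^\top b(u)$ over $U$. Then (RP) reduces to the linear program with constraints $(\lambda^i)^\top Ax\le(\lambda^i)^\top b(u^i)$. Let $\nu_i\ge0$ be optimal dual variables of this program. Let $\mu_j$ be the sum over $i$ of the point masses $\nu_i\lambda^i_j$ at $u^i$. Since $\Theta^\top\lambda^i=0$, this multiplier is feasible, and its value is $\inf(\mathrm{RP})$.

For the rest of the proof, $U$ is not a polytope, and we use Lemma 4.1.

**(Necessity in (a): choosing an edge)** Suppose that $Q$ is not simplicial. Let $G$ be a non-simplicial face of $Q$ of least dimension, and let $H$ be a facet of $G$. Then $H$ is generated by linearly independent vectors $v_1,\dots,v_l$. At least two extreme rays of $G$ lie outside $H$, since otherwise $G$ would be simplicial.

Let $\pi$ be a linear functional on $\operatorname{span}G$ that vanishes on $H$ and is positive on $G\setminus H$. The polyhedron $\{v\in G:\pi(v)=1\}$ has recession cone $H$ and at least two vertices. It therefore has a bounded edge.

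Choose $v_0$ in the relative interior of this edge, and put
$$R:=\Big\{p\in\mathbb R^l:v_0+\sum_{i=1}^lp_iv_i\in G\Big\}.$$
Let $\xi\in\mathbb R^l$ be a direction of the edge, and renumber and rescale so that $\xi_1=1$. Choose $\eta\in\mathbb R^l$ with $\eta^\top p\ge0$ on $R$ and with equality exactly on the edge. Since $R\supset\mathbb R^l_+$ and the edge is bounded, every $\eta_i$ is positive. Also, $\eta^\top\xi=0$.

**(Necessity in (a): the program)** For $x\in\mathbb R$, put
$$f_x:=\psi v_0+(\varphi+\psi^\circ x)v_1+\sum_{i=2}^l(1-\psi+\xi_ix)v_i .$$
The program $\inf\{-x:\Theta y\le f_x\text{ on }U\}$ has $k=0$. For every $p\in\mathbb R^l$,
$$f_x=\psi\Big(v_0+\sum_ip_iv_i\Big)+\sum_ir_iv_i,\tag{7}$$
where
$$r_1:=\varphi+\psi^\circ x-p_1\psi,\qquad r_i:=1-\psi+\xi_ix-p_i\psi\quad(i\ge2).$$

Suppose that $f_x$ is solvable. By (6), $f_x=\sum_\nu h_\nu w_\nu$, and we may assume that no $h_\nu$ vanishes identically. At a point of $\operatorname{ri}U$, all $h_\nu$ are positive and $f_x$ lies in $Q\cap\operatorname{span}G=G$. As $G$ is a face, every $w_\nu$ lies in $G$.

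Applying $\pi$ gives $\psi=\sum_\nu\pi(w_\nu)h_\nu$. By Lemma 4.1(b), each $h_\nu$ with $w_\nu\notin H$ is a multiple of $\psi$. These terms add up to $\psi v$ for some $v\in G$ with $\pi(v)=1$, and the remaining $w_\nu$ lie in $H$. Thus (7) holds with some $p\in R$ and with all $r_i\ge0$ on $U$.

Evaluate $r_1$ at $u^\circ$, and evaluate the other $r_i$ at a maximizer of $\psi$. This gives $p\le x\xi$ componentwise. Since $\eta^\top p\ge0=\eta^\top(x\xi)$ and $\eta>0$, we get $p=x\xi$. The inequality $r_1\ge0$ now says that $\omega(-x)\le0$. Hence $x=0$.

Conversely, let $\delta\ge0$ be small, and take $x=\delta$ and $p=\delta\xi\in R$ in (7). Then
$$r_1\ge-\omega(-\delta),\qquad r_i=(1-\psi)(1+\xi_i\delta)\ge0\quad(i\ge2).$$
By (6), $f_\delta+\omega(-\delta)v_1$ is solvable. Since $\omega(0)=0$, the program is feasible and has value $0$. By (3), every feasible $\mu$ satisfies
$$\operatorname{val}(\mu)\le-\delta+\omega(-\delta)\|v_1\|_\infty|\mu|,$$
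and the right-hand side is negative for small $\delta>0$. So strong duality fails.

**(Necessity in (b))** Let $D\ne\{0\}$. Choose $v\in Q$ and $\lambda\in D$ with $\lambda^\top v>0$, and consider
$$\inf\big\{-x_2:\ \Theta y\le\big(x_1\varphi+x_2(\psi-\psi^\circ)\big)v\ \text{ on }U\big\}.$$
Multiplication by $\lambda^\top$ shows that feasible points satisfy $x_1\varphi+x_2(\psi-\psi^\circ)\ge0$. Hence $\omega(x_2/\max\{x_1,1\})\le0$, so $x_2=0$. The zero point is feasible, so the value is $0$.

By (6), for $p,N>0$ the vector $x=(p,N)$ extends to an $\varepsilon$-feasible point with $\varepsilon=p\,\omega(N/p)\|v\|_\infty$. Letting $p\to\infty$ in (3) gives $\operatorname{val}(\mu)\le-N$ for every $N$. So the dual is infeasible. □

## 5 Adjustable Lot-Sizing with Uncertain Yields

We apply the results to a variant of the model in [3, Section 4] with exact balance equations. Store $i$ orders $x_i\in[0,M_i]$, receives $\alpha_i(u)x_i$ and faces the demand $d_i(u)$, where $\alpha_i$ and $d_i$ are affine. Once $u$ is known, amounts $y_{ij}(u)\ge0$ are shipped along the arcs of a given network, and amounts $w_i(u)\ge0$ are discarded. The rule $(y,w)$ belongs to an admissible class.

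Given unit costs $e_{ij},h_i\ge0$, we minimize $c^\top x+t$ subject to the bounds above and to
$$\alpha_i(u)x_i+\sum_jy_{ji}(u)-\sum_jy_{ij}(u)-w_i(u)=d_i(u),\qquad\sum_{i,j}e_{ij}y_{ij}(u)+\sum_ih_iw_i(u)\le t$$
for all stores $i$ and all $u\in U$. Each equation is written as two inequalities, so the Slater condition of [3] fails for every $U$. The rank $k$ is the number of stores with nonconstant yield $\alpha_i$.

**Corollary 5.1 (Duality for lot-sizing)** *On every uncertainty set for which this program is feasible, it has an optimal solution and no duality gap. In a strictly nested family, its dual has an optimal solution at all but at most $k+1$ feasible levels. If all yields are constant, only the largest feasible level can be exceptional.*

**Proof** On the feasible set, $x$ is bounded and $t\ge0$. So the value is finite and $Px$ is bounded. Apply Corollary 3.2 and Theorem 3.1(i). □

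## 6 Conclusion and Future Work

For fixed recourse and affinely parameterized data, the closed cone assumption of [3] is needed at only finitely many members of a strictly nested family of uncertainty sets. The number of exceptions is controlled by the rank of the first-stage uncertainty. For affine rules, the bounds are sharp on every bounded spectrahedron other than a polytope. The assumption thus cannot be removed at all levels while keeping the same dual. At an exceptional level, one can still try to verify closedness directly, or use an extended dual [6, 7].

Theorem 4.2 is proved only for affine rules, and Lemma 4.1 uses that $U$ is semialgebraic. We do not know the corresponding classification for rules of higher degree or for arbitrary compact convex sets.
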